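\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mord}{\mathcal{M}_{\mathrm{ord}}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\dc}{{\downarrow}}
\newcommand{\uc}{{\uparrow}}

\begin{document}

\title{A Decidability Dichotomy for Recursive Self-Modifying Code with Stale Instructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-modifying pushdown systems (SM-PDSs) model recursive programs that overwrite their own instructions, and their reachability problem is decidable. They assume that a modification takes effect at once. A processor, however, may execute stale instructions until the program issues a fence. We study which guarantees on instruction fetch preserve decidability.

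A fetch model is any set of store/fetch histories that ignores the stored values, is closed under deleting events, and contains all histories without fetches. For every such model we prove that reachability, with fences allowed, is undecidable unless the feasible sequences of stores followed by fetches form a regular language. For models that forbid the same finitely many litmus tests on each line of code independently, we obtain a complete dichotomy. Reachability is decidable exactly when no test is forbidden or the model bounds the number of versions in use at one time, and it then reduces in polynomial time to SM-PDS reachability. Otherwise, one patchable instruction makes it undecidable. For in-order fetch without fences, we also determine which patterns of modification, and how many alternations between patching and executing, are decidable.
\end{abstract}

\section{Introduction}

A program is self-modifying when it writes to the memory that holds its instructions. Packers, obfuscated malware and just-in-time compilers all do this. To analyse such programs in the presence of recursion, Touili and Ye \cite{TY} introduced self-modifying pushdown systems (SM-PDSs), whose rules can replace one another during a run. Reachability is decidable for SM-PDSs because the current set of rules, called the phase, has finitely many possible values.

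This argument supposes that the processor executes the code that is currently in memory. Architectures such as Arm and RISC-V do not promise this \cite{Sim,RV}. Instructions pass through caches and buffers of their own, and a store is certain to be seen by instruction fetch only after an explicit synchronization, which we call a \textbf{fence}. Consider the following program, where {\tt a} and {\tt b} are two routines.
\begin{center}
\begin{tabular}{ll}
{\tt x:}    & {\tt jmp a}\\
{\tt main:} & {\tt mov x, "jmp b"}\\
            & {\tt call x}\\
            & {\tt call x}
\end{tabular}
\end{center}
As a SM-PDS, it runs {\tt b} twice. If fetches lag behind stores but respect their order, it may also run {\tt a} twice, or {\tt a} and then {\tt b}. If nothing is guaranteed, it may even run {\tt b} and then {\tt a}. Thus a single thread can observe weak memory behaviour, and an analysis that ignores this can miss code that is executed.

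In this paper, we ask which guarantees keep reachability decidable. We treat whole classes of guarantees at once. Code is divided into \textbf{lines}, the units that are fetched atomically. A \textbf{fetch model} says which earlier stores the fetches may read. We require only that it ignores the stored values, is closed under deleting events, and allows every sequence of stores. Our results are as follows.
\begin{enumerate}
\item For \emph{every} fetch model, if the feasible sequences of stores followed by fetches are not regular, then reachability with fences is undecidable. Regularity is also sufficient for decidability when the number and size of the lines are fixed and a fence separates each fetch from all later stores (Theorem~\ref{th:general}).
\item Suppose the model forbids a finite set of patterns (litmus tests) on each line independently. Then reachability with fences is decidable iff this set is empty, or contains both a test that reads strictly newer and newer versions and a test that reads strictly older and older versions (Theorem~\ref{th:litmus}). Every decidable case reduces to ordinary SM-PDSs. In particular, among the models of this kind that allow arbitrary in-order delay, \emph{the only decidable one is the model that guarantees nothing}.
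\item For in-order fetch without fences, fix the graph of allowed modifications of a line. Reachability is decidable iff each strongly connected component of this graph is a vertex or a simple cycle (Theorem~\ref{th:graph}).
\item For in-order fetch without fences, reachability by runs that first patch one line and then execute it is decidable and $\mathbf{F}_{\omega^\omega}$-complete. A second round, or a second line, makes it undecidable (Theorem~\ref{th:waves}).
\end{enumerate}

The main difficulty lies in the first result. An arbitrary model need not resemble a queue or a counter: it may let a store be fetched many times, in any order it happens to permit, and it need not be computable. We show that a program can use up this freedom by auxiliary fetches. What remains is a supply of stores, each of which can be fetched boundedly often, and an extremal argument turns this supply into an exact counter.

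For models that couple different lines, we prove that regularity is necessary, but we leave open whether it is sufficient for unrestricted runs. Our models are abstractions, and we do not claim that any of them describes a particular processor exactly.

\medskip
{\bf Outline.}
Section~\ref{sec:model} defines SM-PDSs with stale instructions. Section~\ref{sec:comp} isolates the gadget behind undecidability. Section~\ref{sec:general} builds it for arbitrary models, and Section~\ref{sec:litmus} derives the dichotomy. Sections~\ref{sec:graph} and~\ref{sec:waves} deal with in-order fetch.

\medskip
{\bf Related Work.}
Reachability and LTL model checking for SM-PDSs were studied in \cite{TY,TYltl}, building on pushdown saturation \cite{BEM}. In these works modifications are immediate. Cai et al.\ \cite{CSV} give a program logic for self-modifying code, Myreen \cite{Myr} verifies a just-in-time compiler against an instruction cache, and Simner et al.\ \cite{Sim} give a semantics of instruction fetch for Armv8-A. These works do not address decidability.

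Reachability under weak \emph{data} memory has mostly been studied for finite-state threads, for instance under store buffering \cite{ABBM} and release/acquire \cite{CP}. Recent metatheorems cover families of models, for executions of bounded treewidth \cite{CPmso} and for robustness \cite{CSAP}. In those models a single thread behaves as under sequential consistency, so our question does not arise. Our assumption that values are ignored is a form of data independence \cite{Wol}.

The closest result is due to Schmitz and Zetzsche \cite{SZ}: coverability is undecidable for a stack together with one resettable counter. Lemma~\ref{lem:comp} is their argument, and undecidability for the particular case of in-order fetch with fences follows directly from their theorem. Our contribution is to find such a counter in every nonregular model, and to match this with decidability results. Two of the latter rely on the decidability of pushdown vector addition systems \cite{GKM} and of the regular Post embedding problem \cite{CS07}.

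\section{Relaxed Self-Modifying Pushdown Systems}\label{sec:model}

We write $[n]$ for $\{1,\dots,n\}$, $w^R$ for the reversal of a word $w$, and $v\sub u$ if $v$ is a scattered subword of $u$. The downward and upward closures of a language $L$ under $\sub$ are $\dc L$ and $\uc L$.

\subsection{Definition}

A SM-PDS \cite{TY} is a tuple $(P,\Gamma,\Delta,\Delta_c)$ of finite sets: control points, stack symbols, ordinary rules $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$, and modifying rules $p\xrightarrow{(r_1,r_2)}p'$ with $r_1,r_2\in\Delta\cup\Delta_c$. A configuration $(\langle p,w\rangle,\theta)$ has a phase $\theta\subseteq\Delta\cup\Delta_c$, and only rules of $\theta$ can be applied. Both kinds of rules move from $p$ to $p'$. An ordinary rule replaces the top symbol $\gamma$ by $w$. A modifying rule requires $r_1\in\theta$ and changes the phase to $(\theta\setminus\{r_1\})\cup\{r_2\}$.

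\begin{definition}
A \textbf{relaxed SM-PDS} is a SM-PDS with a set $\Delta_f\subseteq P\times P$ of fence rules and disjoint sets $\Lambda_1,\dots,\Lambda_d\subseteq\Delta\cup\Delta_c$, called lines, such that the rules $r_1,r_2$ of each modifying rule lie in a common line. A rule is \emph{mutable} if it lies in a line. The \emph{content} of line $i$ in phase $\theta$ is $\theta\cap\Lambda_i$.
\end{definition}

A line may stand for an instruction, a cache line, or the whole code.

\begin{definition}
A \textbf{history} is a finite sequence of events. An event is either a \emph{store}, which carries a line number, or a \emph{fetch}, which points to an earlier store, its \emph{source}. A \emph{sub-history} is obtained by deleting events, where deleting a store also deletes its fetches. A \textbf{fetch model} is a set $\M$ of histories that is closed under sub-histories and contains all histories without fetches.
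\end{definition}

Under $\M$, a configuration is a triple $(\langle p,w\rangle,\theta,h)$. Here $\theta$ is the code in memory, and $h\in\M$ records the events since the last fence, each store being annotated with a content. Let $h_\theta$ consist of one store to each of the lines $1,\dots,d$, in this order, with their contents in $\theta$. The transitions are as follows, and each is allowed only if the new history is in $\M$.
\begin{enumerate}
\item An immutable rule $r$ can be applied if $r\in\theta$. To apply a mutable rule $r$, we instead append to $h$ a fetch whose source has a content containing $r$.
\item The rule then acts as in a SM-PDS. A modifying rule still requires $r_1\in\theta$, and it also appends a store with the new content of the line it modifies.
\item A fence rule $(p,p')$ moves from $p$ to $p'$ and replaces $h$ by $h_\theta$.
\end{enumerate}
The \textbf{reachability problem} under $\M$ asks whether a given relaxed SM-PDS can reach a given control point from a given configuration $(\langle p_0,w_0\rangle,\theta_0,h_{\theta_0})$. The model is fixed and is not part of the input.

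\begin{example}
On one line, write $s$ for a store and $f_i$ for a fetch from the $i$-th store. The histories of the program in the introduction are $ssf_if_j$, where the first store is the initial code. In the \emph{ideal} model, each source is the latest store to its line. This model allows only $ssf_2f_2$, and it gives back the semantics of \cite{TY}. In the \emph{in-order} model $\Mord$, the sources on each line never move backwards. It allows all four histories except $ssf_2f_1$.
\end{example}

\subsection{From patch programs to relaxed SM-PDSs}\label{sec:patch}

We describe our constructions in a more convenient form. A \textbf{patch program} with $d$ patchable instructions and a finite set $V$ of values is a pushdown system whose transitions may also perform the operations $\mathsf{store}(i,a)$, $\mathsf{fetch}(i,a)$ and $\mathsf{fence}$, for $i\in[d]$ and $a\in V$. Its stack has a bottom symbol that is never removed. It abbreviates the following relaxed SM-PDS.
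\begin{itemize}
\item Line $i$ consists of the rules $r_{i,a}=\langle x_i,\top\rangle\hookrightarrow\langle x_{i,a},\epsilon\rangle$, $a\in V$. The initial phase contains one rule of each line and all the rules below.
\item A transition from $q$ to $q'$ performing $\mathsf{store}(i,a)$ becomes the rules $q\xrightarrow{(r_{i,a'},r_{i,a})}q'$, $a'\in V$.
\item A transition $t$ from $q$ to $q'$ performing $\mathsf{fetch}(i,a)$ becomes the rules $\langle q,\gamma\rangle\hookrightarrow\langle x_i,\top t\gamma\rangle$, $\gamma\in\Gamma$, and $\langle x_{i,a},t\rangle\hookrightarrow\langle q',\epsilon\rangle$.
\item The other transitions become fence rules or ordinary rules.
\end{itemize}
So each line always holds one jump instruction, and $\mathsf{fetch}(i,a)$ calls it and continues only if the version executed is $a$.

\section{Simulating Two-Counter Machines}\label{sec:comp}

Call a pair $(\theta,h)$ a \emph{memory state}.

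\begin{definition}
A \textbf{comparator} for $\M$ is a finite automaton whose transitions perform operations of a patch program or emit the marks $\In$ and $\Out$, with every $\In$ before every $\Out$. It comes with a set of \emph{ready} memory states that contains some $(\theta_0,h_{\theta_0})$. From every ready state:
\begin{enumerate}
\item every accepting execution ends in a ready state and emits at most as many $\Out$ as $\In$;
\item for every $n\ge1$, some accepting execution emits exactly $n$ of each mark.
\end{enumerate}
\end{definition}

\begin{lemma}[after \cite{SZ}]\label{lem:comp}
If $\M$ has a comparator $C$, then reachability under $\M$ is undecidable, even for patch programs that access the code only by executing copies of $C$ one after another.
\end{lemma}

\begin{proof}
Encode the counters $a,b$ of a two-counter machine as $N=2^a3^b$. Initially $N=1$. Each instruction tests $N\bmod 6$ and multiplies $N$ by some $\rho\in\{1,2,3,\frac12,\frac13\}$.

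The stack holds a log of multipliers, with $N$ in unary on top of it. For $\rho=\rho_1/\rho_2$, the routine $\mathrm{Mul}(\rho)$ executes $C$ once. It pops all $N$ units, requiring exactly $\rho_1$ marks $\In$ for each, and computes $N\bmod6$ meanwhile. The top of the log is now accessible. It then pushes $N'$ units, requiring exactly $\rho_2$ marks $\Out$ for each. We always have $N'\le\rho N$, and equality is possible if $\rho N$ is a positive integer.

The program simulates the machine with these routines, checking each test and pushing each $\rho$ on the log. When the halting state is reached, it empties the log: it repeatedly guesses $\rho$ and executes $\mathrm{Mul}(1/\rho)$, during which it must pop $\rho$ from the log. It enters the target if the log is empty and $N=1$.

If the machine halts, exact multiplications lead to the target. Conversely, consider the quotient of $N$ by the product of all the multipliers used so far. It starts at $1$ and never increases. At the target it equals $1$, since the multipliers cancel. So every multiplication was exact, and the machine halts.
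\end{proof}

\section{Arbitrary Fetch Models}\label{sec:general}

A history is a \textbf{wave} if all its stores precede all its fetches. A \emph{wave run} is a run whose histories are all waves.

Fix a model $\M$, a number $d\geq1$ of lines and a finite set $V$. Let $\Sigma=[d]\times V$, and let $U_0\subseteq\Sigma^*$ consist of the words with a prefix of the form $(1,a_1)\cdots(d,a_d)$. Let $u\in U_0$ and $v\in\Sigma^*$. A \textbf{witness} for $u\#v$ maps each position of $v$ to a position of $u$ with the same letter, so that the wave with stores $u$, fetches $v$ and these sources is in $\M$. Let $W_{d,V}$ be the set of words $u\#v$ that have a witness. Intuitively, it lists what a program can observe by patching and then executing.

\begin{theorem}\label{th:general}
Let $\M$ be any fetch model.
\begin{enumerate}
\item If some $W_{d,V}$ is not regular, then reachability under $\M$ is undecidable. This holds for patch programs with fences, $d$ patchable instructions and a fixed set of values, all of whose runs are wave runs.
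\item If every $W_{d,V}$ is regular, then for all fixed $d$ and $n$, reachability by wave runs is decidable for relaxed SM-PDSs with $d$ lines of at most $n$ rules each.
\end{enumerate}
\end{theorem}

The following example shows the idea behind the first part.

\begin{example}
Take one line, and forbid the sub-history $sssf_3f_2f_1$. This describes two caches that each advance in order. After storing $ab$, a program can fetch $(ab)^m$ for every $m$, because the caches can keep one value each. So these fetches count nothing. Now let it fetch $(abc)^m$, having stored $a$ only once. This is feasible after storing $a(bc)^m$. But no store of $b$ can serve five copies of $abc$: the fetch of $c$ in the third copy, with suitable fetches of $a$ and $b$, would form the forbidden pattern. By tying up one cache with $a$, the program has forced the stores of $b$ to be consumed.
\end{example}

\subsection{Proof of Theorem~\ref{th:general}}

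We use two standard facts about words over a finite alphabet. Every infinite sequence has an infinite $\sub$-increasing subsequence \cite{Hig}. Every downward-closed language is a finite union of products of languages of the forms $\{a,\epsilon\}$ and $A^*$, where $A$ is a set of letters, and is therefore regular \cite{ACBJ}. The downward closure of an increasing sequence is a single such product, since one member of the union contains infinitely many terms, hence all of them.

Write $W$ for $W_{d,V}$. Let $W_b$ be the set of words that have a witness with at most $b$ distinct sources. Both $W$ and $W_b$ are closed under deleting letters after $\#$.

\begin{lemma}\label{lem:wb}
Each $W_b$ is regular.
\end{lemma}

\begin{proof}
Consider the words $u\#v$, $u\in U_0$, whose letters other than $\#$ carry tags in $\{0,\dots,b\}$. Require that each nonzero tag occurs at most once in $u$, and that each letter of $v$ has a nonzero tag and occurs with this tag in $u$. These words form a regular language $T$, and each of them describes a wave. Let $E\subseteq T$ consist of those whose wave is in $\M$. If a word of $T$ is a subword of another, its wave is a sub-history of the other's. So $E=T\cap\dc E$ is regular. Erasing the tags gives $W_b$.
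\end{proof}

\begin{lemma}\label{lem:format}
Suppose $W$ is not regular. There are a regular language $U\subseteq U_0$ and words $\alpha_0,\beta_1,\alpha_1,\dots,\beta_e,\alpha_e$, of total length $\lambda$, such that the words
\[
v[m]=\alpha_0\beta_1^m\alpha_1\cdots\beta_e^m\alpha_e
\]
satisfy:
\begin{enumerate}
\item[(a)] for every $m$, some $u\in U$ has $u\#v[m]\in W$;
\item[(b)] for some $m\geq1$, no $u\in U$ has $u\#v[m]\in W_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wb}, for each $b$ there is a word $u_b\#v_b\in W\setminus W_b$. Choose an infinite set $I$ of indices along which the $v_b$ increase. Their downward closure is a single product. Hence it equals $\dc\{v[m]:m\geq1\}$ for suitable words $\alpha_i,\beta_i$, where each $\beta_i$ lists the letters of a factor $A^*$. This determines $\lambda$.

Take a complete deterministic automaton for $W_\lambda$. There is an infinite $I'\subseteq I$, with all its elements at least $\lambda$, such that the words $u_b$, $b\in I'$, lead to the same state. Let $U$ consist of all words of $U_0$ that lead to this state.

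For each $m$ we have $v[m]\sub v_b$ for some $b\in I'$. Then $u_b\#v[m]\in W$, which proves (a). Next fix any $b\in I'$. Since $W_\lambda\subseteq W_b$, we have $u_b\#v_b\notin W_\lambda$, and so $u\#v_b\notin W_\lambda$ for all $u\in U$. Any $m\geq1$ with $v_b\sub v[m]$ satisfies (b).
\end{proof}

Call the $\lambda$ positions of $v[1]$ \emph{columns}. Whatever exponents we give to the $\beta_i$, each position of the resulting word is a copy of one column. A witness is \emph{$j$-constant} if, in each of the columns $1,\dots,j$, all fetches have the same source. Say that $j$ is \emph{good} if for every $m\geq1$ some $u\#v[m]$, $u\in U$, has a $j$-constant witness.

By Lemma~\ref{lem:format}, $0$ is good and $\lambda$ is not. Fix a good $j<\lambda$ such that $j+1$ is not good. Fix $K\ge1$ such that no $u\#v[K]$, $u\in U$, has a $(j+1)$-constant witness. Column $j+1$ lies in one of the words $\beta_i$, since otherwise it would contain a single fetch and $j+1$ would be good. Call this word $\beta$. Give it the exponent $m$, give all the other $\beta_i$ the exponent $K$, and write the result as $x\beta^my$.

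A \textbf{table} with $m$ rows is a $j$-constant witness for some $u\#x\beta^my$ with $u\in U$. Its rows are the $m$ copies of $\beta$. The \emph{load} of a store is the number of fetches of column $j+1$ that point to it. A store is \emph{loaded} if its load is positive.

\begin{lemma}\label{lem:linear}
There are integers $k\ge1$ and $c\ge0$ such that:
\begin{enumerate}
\item[(I)] a table with $n$ loaded stores has at most $kn+c$ rows;
\item[(II)] for every $n\geq1$, some table has exactly $n$ loaded stores and $kn$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting rows from a table leaves a table, because only fetches are deleted and $u$ is unchanged. Every load is less than $K$. Otherwise, we could keep $K$ rows with the same source in column $j+1$ and obtain a $(j+1)$-constant witness for $u\#v[K]$.

Since $j$ is good, tables can have arbitrarily many rows: take a $j$-constant witness for $u\#v[m]$ with $m\ge K$, and delete the surplus copies of the other $\beta_i$. Hence tables can have arbitrarily many loaded stores. Let $k$ be the largest integer such that tables can have arbitrarily many stores of load at least $k$. Then $1\le k<K$.

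By maximality, there is a bound $c_0$ on the number of stores of load greater than $k$ in a table. This gives (I) with $c=c_0K$. For (II), choose $n$ stores of load at least $k$ in some table. Keep, for each of them, $k$ rows whose fetch in column $j+1$ points to it, and delete all other rows.
\end{proof}

We can now prove the theorem.

\begin{proof}
(1) We build a comparator with values in $V\times2^{[\lambda]}$, for which all memory states of the patch program are ready. It behaves as follows.
\begin{itemize}
\item It guesses $u\in U$ letter by letter and attaches a set $S\subseteq[\lambda]$ to each letter, so that each of $1,\dots,j$ occurs in at most one of these sets. It executes a fence, stores the first $d$ letters, executes another fence, and stores the other letters. The history now consists exactly of the stores $u$.
\item It fetches $x\beta^my$ for a guessed $m$. For a letter $(i,a)$ in column $t$, it accepts any value $(a,S)$ of line $i$ with $t\in S$.
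\end{itemize}
Let $D=c+1$. The comparator emits one $\In$ for every $D$ letters of $u$ whose set contains $j+1$, and one $\Out$ for every $kD$ rows. It accepts only if both counts leave no remainder. All of this needs only finite control.

Consider an accepting execution with $n$ marks $\In$ and $n'$ marks $\Out$. Its final history is a table with at most $Dn$ loaded stores and exactly $kDn'$ rows. By (I), $kDn'\le kDn+c$. As $c<kD$, we get $n'\le n$. Conversely, given $n\ge1$, take the table from (II) with $Dn$ loaded stores, and attach to each store the set of columns that fetch it. Every prefix of this wave is in $\M$, so we obtain an accepting execution with $n$ marks of each kind.

Lemma~\ref{lem:comp} now gives undecidability. Each copy of the comparator begins with a fence, so all runs are wave runs.

(2) Identify contents with elements of $V=2^{[n]}$. A pushdown system keeps $\theta$ in its control and, at each fetch, guesses a content that contains the rule being applied. The part of a wave run between two fences thus spells a word $u\#v$. Sources can be chosen for its fetches iff this word is in $W_{d,V}$. The pushdown system checks this with a fixed finite automaton, at each fence and at the target. Its reachability problem is decidable \cite{BEM}.
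\end{proof}

\subsection{Delay and convergence}

The hypothesis of Theorem~\ref{th:general}(1) is easy to meet. Below, (i) says that many stores can be pending, and (ii) says that execution cannot keep cycling through the same versions forever.

\begin{corollary}\label{cor:conv}
Let $\M$ be a fetch model, and let $i_1,\dots,i_\lambda\in[d]$, with repetitions allowed. Suppose that:
\begin{enumerate}
\item[(i)] for every $m$, $\M$ contains a wave on the lines $[d]$ that begins with stores to $1,\dots,d$, and whose successive fetches have distinct sources, on the lines $(i_1\cdots i_\lambda)^m$;
\item[(ii)] for some $\ell$, no wave of $\M$ has as its sequence of sources $\ell$ repetitions of a list of $\lambda$ distinct stores on the lines $i_1,\dots,i_\lambda$.
\end{enumerate}
Then reachability under $\M$ is undecidable with $d$ patchable instructions.
\end{corollary}

\begin{proof}
Let $V=[\lambda]$ and $\beta=(i_1,1)\cdots(i_\lambda,\lambda)$. By (i), for each $m$ there is a $u$ with $u\#\beta^m\in W_{d,V}$. If $W_{d,V}$ were regular, a single $u$ would work for infinitely many $m$. In a witness with $m\geq\ell|u|^\lambda$, some $\ell$ copies of $\beta$ have the same list of sources. These sources are distinct, since their values differ. Deleting the other fetches contradicts (ii). So Theorem~\ref{th:general}(1) applies.
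\end{proof}

\section{Models Given by Litmus Tests}\label{sec:litmus}

Memory models are often described by small forbidden executions. A \textbf{test} is a history on one line with at least one fetch. A \emph{postponement} exchanges a store with the event right after it, provided that this event is a fetch from another source. This can only make the fetch less stale. A history \emph{reduces to} a test if deletions and postponements turn it into that test.

For a finite set $F$ of tests, let $\M(F)$ consist of the histories in which no line, taken with its own stores and fetches, reduces to a test of $F$. This is a fetch model. A test is \emph{increasing} if the sources of its successive fetches strictly increase, and \emph{decreasing} if they strictly decrease. A test with one fetch is both.

The \textbf{width} of a history on one line is the largest number of stores that precede some point of the history and are fetched after that point. It measures how many versions are in use at one time.

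\begin{theorem}\label{th:litmus}
For a finite set $F$ of tests, the following are equivalent:
\begin{enumerate}
\item reachability under $\M(F)$, with fences allowed, is decidable;
\item $F$ is empty, or the one-line histories of $\M(F)$ have bounded width;
\item $F$ is empty, or contains an increasing test and a decreasing test (possibly the same one).
\end{enumerate}
If these hold, the problem reduces in polynomial time to reachability for ordinary SM-PDSs. Otherwise it is undecidable with one patchable instruction.
\end{theorem}

Table~\ref{tab} gives examples. Note that decidability is not monotone: $\Mord$ lies between the ideal model and the model with no guarantee, both of which are decidable.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|}
\hline
Forbidden tests & Meaning & Decidable\\
\hline
$ssf_1$ & ideal model & yes\\
$s^{K+2}f_1$ & lag of at most $K$ stores & yes\\
$ssf_2f_1,\ sssf_1f_2$ & one copy, refilled from memory & yes\\
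$ssf_2f_1$ & in-order model $\Mord$ & no\\
$sssf_3f_2f_1$ & two in-order copies & no\\
$ssf_1f_2f_1,\ ssf_2f_1f_2$ & abandoned versions never return & no\\
none & no guarantee & yes\\
\hline
\end{tabular}
\caption{Some instances of Theorem~\ref{th:litmus}}\label{tab}
\end{table}

\subsection{Proof of Theorem~\ref{th:litmus}}

We start with two observations. First, a reduction can perform all its deletions first: restrict every intermediate history to the events that survive. Second, let the \emph{wave form} of a test be obtained by moving its stores to the front, in their order. The wave form reduces to the test. Indeed, we can move the stores back, starting with the last one, and each passes only fetches that precede it in the test.

\begin{lemma}\label{lem:width}
If $F$ has no increasing test, then $\M(F)$ contains all waves $s^Nf_1\cdots f_N$. If it has no decreasing test, then $\M(F)$ contains all waves $s^Nf_N\cdots f_1$. If it has both, with at most $q$ stores each, then the one-line histories of $\M(F)$ have width at most $(q-1)^2$.
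\end{lemma}

\begin{proof}
Reductions preserve strict monotonicity of the sources, which gives the first two claims. Now take a history of width $N>(q-1)^2$. Keep $N$ stores that precede a suitable point, and one fetch of each after that point. This is a wave. By the Erd\H{o}s--Szekeres theorem, it has $s^qf_1\cdots f_q$ or $s^qf_q\cdots f_1$ as a sub-history. Further deletions give the wave form of one of the two tests. So the history is not in $\M(F)$.
\end{proof}

\begin{lemma}\label{lem:compile}
Under condition (3), reachability under $\M(F)$ reduces to reachability for SM-PDSs. The reduction is effective in $F$ and takes polynomial time for fixed $F$.
\end{lemma}

\begin{proof}
Under the ideal model, a patchable instruction with two values is a Boolean variable. By Section~\ref{sec:patch}, it therefore suffices to simulate the system by a pushdown system with polynomially many Boolean variables. One variable per mutable rule records $\theta$.

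If $F=\emptyset$, a second variable per mutable rule records whether the rule has been in the phase since the last fence. The rule can be fetched exactly when this variable is set.

Otherwise let $b$ be the bound of Lemma~\ref{lem:width}. We encode a one-line history by giving each store either one of $b$ \emph{slots} or no slot. A fetch names a slot, and its source is the latest store that was given this slot. Every history of width at most $b$ has an encoding: give each store that will be fetched a slot whose present occupant will not be fetched again.

By the first observation, a one-line history is outside $\M(F)$ iff it has a sub-history in a finite set computable from $F$. A finite automaton can guess such a sub-history in an encoding, remembering which of the guessed stores still occupy their slots. So the encodings of the histories of $\M(F)$ are recognized by a deterministic finite automaton that depends only on $F$.

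For each line, the variables hold the state of this automaton and the contents of the $b$ slots. A store guesses a slot, or none. A fetch of $r$ guesses a slot whose content contains $r$. The simulation blocks if the automaton rejects the current encoding. A fence restarts each line with a single store of its current content. Each step takes polynomially many tests and assignments.
\end{proof}

We can now prove the theorem.

\begin{proof}
Lemma~\ref{lem:width} shows that (2) and (3) are equivalent. Lemma~\ref{lem:compile} and \cite{TY} show that (3) implies (1). Suppose that (3) fails, and take a test $\tau\in F$, with $\lambda$ stores and $\ell$ fetches. We apply Corollary~\ref{cor:conv} with $d=1$. Condition (i) follows from Lemma~\ref{lem:width}. For (ii), consider a wave that fetches a list of $\lambda$ distinct stores $\ell$ times over. Keep only these stores, and identify them in order with the stores of $\tau$. From the $i$-th repetition, keep the fetch that has the same source as the $i$-th fetch of $\tau$. We obtain the wave form of $\tau$, so the wave is not in $\M(F)$.
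\end{proof}

Any given processor has finite buffers, but this does not help if their size is unspecified. Indeed, no computable function of the instance bounds the lag needed to reach a target under $\Mord$. If $K$ were such a bound, Lemma~\ref{lem:compile} with $F=\{ssf_2f_1,\ s^{K+2}f_1\}$ would decide reachability under $\Mord$.

\section{In-Order Fetch with Restricted Modifications}\label{sec:graph}

We now fix the model $\Mord$, and ask which restrictions on programs restore decidability. Removing the stack is one. The stores to a line can then be sent through a lossy channel, which a fence drains by sending and receiving a marker, and lossy channel systems have decidable reachability \cite{AJ}. We keep the stack from now on.

The \textbf{patch graph} of a line has as vertices the contents that can be obtained from the initial one by the replacements $(r_1,r_2)$ of the modifying rules. It has an edge from $z$ to $z'\neq z$ if one replacement turns $z$ into $z'$. Let $H$ be a finite directed graph without loops. An \emph{$H$-system} is a relaxed SM-PDS, with an initial phase, each of whose patch graphs is isomorphic to a subgraph of $H$. We call $H$ \emph{flat} if each of its strongly connected components is a single vertex or a simple cycle.

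A pushdown vector addition system (PVASS) is a pushdown system with finitely many nonnegative counters, which it can increment and decrement but not test for zero. Its coverability problem, that is, control-state reachability, is decidable, because reachability is \cite{GKM}.

\begin{theorem}\label{th:graph}
Under $\Mord$, for every $H$:
\begin{enumerate}
\item reachability for $H$-systems is decidable iff $H$ is acyclic;
\item reachability for $H$-systems without fences is decidable iff $H$ is flat. If $H$ is flat and has a cycle, this problem and PVASS coverability reduce to each other.
\end{enumerate}
In the undecidable cases, one patchable instruction suffices.
\end{theorem}

For instance, without fences we can verify a program that toggles any number of instructions, on separate lines, between two forms each. We cannot do so in general if one instruction moves freely among three forms.

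\subsection{Proof of Theorem~\ref{th:graph}}

Under $\Mord$, a store that leaves the content unchanged can be dropped, and its fetches redirected to the previous store to its line. The remaining stores to a line form a walk in its patch graph. We view this walk as made by a \emph{writer}, and followed at some distance by a \emph{reader} that serves the fetches. The next lemma replaces the walk by counters, much as is done for flat FIFO systems \cite{FP}.

\begin{lemma}\label{lem:flat}
If $H$ is flat, reachability for $H$-systems without fences reduces to PVASS coverability.
\end{lemma}

\begin{proof}
The control holds $\theta$ and the reader's vertex for each line. There is a counter for each edge of each patch graph. A store increments the counter of its edge. At any time, a reader may cross an edge leaving its vertex by decrementing its counter. A mutable rule can be fetched if it belongs to the reader's vertex.

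Every run under $\Mord$ is simulated by letting the readers follow the writers. Conversely, take a run of the PVASS and a line. Pair the reader's $i$-th crossing of each edge with the writer's $i$-th crossing of that edge. The counters ensure that the latter occurred earlier.

The writer leaves each component at most once. So the reader visits an initial part of the same sequence of components, and enters each at the same vertex. Inside a component both follow its only cycle, so the reader's $i$-th step there is paired with the writer's $i$-th step there. Hence the pairing preserves order. Take as source of each fetch the store paired with the reader's latest step, or the initial store if there is none. This gives a run under $\Mord$.
\end{proof}

We can now prove the theorem.

\begin{proof}
If $H$ is acyclic, the walks have bounded length and fit in the finite control together with the readers' positions, even with fences. With Lemma~\ref{lem:flat}, this gives both decidability claims.

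For the lower bounds, we use patch programs whose values are the vertices of $H$, keeping only the modifying rules along edges of $H$. Suppose that $H$ has a simple cycle $z_0,z_1,\dots,z_g=z_0$, and let $T=z_1\cdots z_g$.

Start a line with value $z_0$. Simulate an increment by storing $T$, and a decrement by fetching $T$. Successive fetched values differ, and the first differs from $z_0$. So the sources strictly increase and exclude the initial store, and decrements never outnumber increments. Conversely, as long as they do not, the $i$-th fetch can read the $i$-th new store. One line per counter thus simulates a PVASS without fences.

With fences, we have a comparator: execute a fence, store $T^n$, and fetch $T^m$, emitting a mark for each copy of $T$. The ready states are those with current value $z_0$. By Lemma~\ref{lem:comp}, this completes (1).

Finally, suppose that $H$ is not flat. Some component then contains a simple cycle and a vertex $z$ outside it. Indeed, take a component that violates flatness and a simple cycle in it. If the cycle visits the whole component, there is a further edge, which yields a shorter cycle. Define $z_0$ and $T$ from a cycle that avoids $z$. Let $x$ and $y$ list shortest paths from $z$ to $z_0$ and from $z_0$ to $z$, each without its first vertex.

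The comparator stores $xT^ny$ and fetches $xT^my$, again with a mark for each copy of $T$. A state is ready if the latest store has value $z$ and is either the initial store or the source of the latest fetch. From such a state, the sources strictly increase and lie among the new stores. So $m\le n$, and $m=n$ is possible. The last fetch has value $z$, and among the new stores only the last one has this value. So the final state is ready. No fence is used, and Lemma~\ref{lem:comp} completes (2).
\end{proof}

\section{In-Order Fetch with Few Waves}\label{sec:waves}

A simple unpacker writes all its code before executing any of it. Say that a run without fences has $k$ \emph{waves} if its history splits into at most $k$ consecutive parts, each consisting of stores followed by fetches. Patch graphs are now arbitrary.

The \emph{regular Post embedding problem} (PEP) asks, given morphisms $f,g$ and a regular language $R$, whether $f(\sigma)\sub g(\sigma)$ for some $\sigma\in R$. Equivalently, it asks whether a given rational relation contains a pair $(z',z)$ with $z\sub z'$. It is decidable and complete for the hyper-Ackermannian class $\mathbf{F}_{\omega^\omega}$, which is closed under elementary reductions \cite{CS07,CS08,KS,Sch}.

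\begin{theorem}\label{th:waves}
Under $\Mord$ and without fences:
\begin{enumerate}
\item for systems with one line, reachability by runs with one wave is decidable and $\mathbf{F}_{\omega^\omega}$-complete;
\item the problem is undecidable for one line and two waves, and for two lines and one wave.
\end{enumerate}
\end{theorem}

The single line in (1) may contain the whole code. So (1) covers any number of modified instructions, provided that all stores become visible in one common order.

\subsection{Proof of Theorem~\ref{th:waves}}

A stack relates the stores to the fetches in reverse order, while in-order fetch relates them in the same order. The following lemma reconciles the two by folding the computation in the middle.

\begin{lemma}\label{lem:fold}
Given a context-free language $L\subseteq A^*\#A^*$, deciding whether some $u\#v\in L$ has $v\sub u$ reduces to PEP in elementary time.
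\end{lemma}

\begin{proof}
Take a grammar for $L$ in Chomsky normal form without useless symbols. Each nonterminal derives either only words with $\#$ or only words without it. We build a two-tape automaton whose states are the nonterminals of the first kind, with the axiom as initial state. A production $Z\to XZ'$ gives an edge from $Z$ to $Z'$ labelled $\dc L(X)\times\{\epsilon\}$. A production $Z\to Z'Y$ gives an edge labelled $\{\epsilon\}\times(\uc L(Y))^R$. The state $Z$ is final if $Z\to\#$.

Finite automata for these closures are computable in elementary time \cite{BLS}. Substituting them, we obtain a finite transducer $\mathcal{T}$ whose transitions each write at most one letter. Beside each transition that writes on the first tape, we add one that writes nothing.

If $u\#v\in L$ and $x\sub u$, then $\mathcal{T}$ accepts $(x,v^R)$. If $\mathcal{T}$ accepts $(x,y)$, then $x\sub u$ and $v\sub y^R$ for some $u\#v\in L$. So the instance is positive iff $\mathcal{T}$ accepts a pair $(x,x^R)$.

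Cut an accepting path for $(x,x^R)$ after it has written $|x|$ letters in total. The two parts have labels $(x_1,y_1)$ and $(x_2,y_2)$ with $|y_1|=|x_2|$. Since $y_1y_2=x_2^Rx_1^R$, we get $y_1=x_2^R$ and $y_2=x_1^R$.

Let $S$ be the set of pairs $(z',z)$ such that, for some state $q$ and word $y$, there are a path from the initial state to $q$ labelled $(z',y)$ and a path from $q$ to a final state labelled $(y^R,z^R)$. Rational relations are effectively closed under reversal of both components, composition and union, so $S$ is rational. We have just seen that if $\mathcal{T}$ accepts $(x,x^R)$, then $(x_1,x_1)\in S$. Conversely, if $(z,z)\in S$, then $\mathcal{T}$ accepts $(zy^R,yz^R)$, which has the form $(x,x^R)$.

Finally, $S$ is closed under taking subwords of the first component. So it contains a pair $(z,z)$ iff it contains a pair $(z',z)$ with $z\sub z'$. This is an instance of PEP.
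\end{proof}

We can now prove the theorem.

\begin{proof}
\emph{Upper bound.} A pushdown automaton of exponential size keeps $\theta$ in its control and generates a word over the alphabet of contents. It outputs the initial content and the content of each store, and then $\#$. After $\#$ it performs no store. It may at any time output a content and remember it, and it applies a mutable rule only if the rule belongs to the content remembered last. It accepts at the target, after outputting $\#$ if it has not yet done so. The letters after $\#$ stand for the successive distinct sources. So the target is reachable in one wave iff some generated word $u\#v$ has $v\sub u$. We conclude by Lemma~\ref{lem:fold}.

\emph{Channels.} For the lower bounds, each patchable instruction starts with a special value $\circ$. To \emph{send} $a$, we store $a$ and then $\circ$. To \emph{receive} $a$, we fetch $a$ and then $\circ$. The sources then strictly increase. So a sequence of these actions is feasible iff, on each line, the received word embeds in the sent word with each letter sent before it is received. Below, $\$$ is a fresh letter, and the words pushed on the stack are separated by markers.

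\emph{One line, one wave.} Given $f,g,R$, the program guesses $\sigma\in R$ and sends $g(\sigma)$ while pushing $f(\sigma)$. It sends $\$$, and then sends and pushes a guessed word $y$. Emptying the stack, it receives $y^R\,\$\,f(\sigma)^R$. This is feasible iff $f(\sigma)\sub y^R\sub g(\sigma)$. So PEP reduces to our problem.

\emph{Two lines, one wave.} Let $f,g$ be an instance of Post's correspondence problem. The program guesses and pushes nonempty words $\sigma$ and $\tau^R$, while sending $\sigma\,\$\,\tau^R$ on line 1 and $f(\sigma)\,\$\,g(\tau)^R$ on line 2. Emptying the stack, it receives $\tau\,\$\,\sigma^R$ on line 1 and $g(\tau)\,\$\,f(\sigma)^R$ on line 2. Line 1 requires $\tau\sub\sigma\sub\tau$, and line 2 requires $g(\tau)\sub f(\sigma)\sub g(\tau)$. So this is feasible iff $\sigma=\tau$ and $f(\sigma)=g(\sigma)$.

\emph{One line, two waves.} We use a cyclic shift, as in \cite{AJund}. Given a Turing machine, a finite automaton can generate, letter by letter, the pairs
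\[
x=c_0\diamond\cdots c_n\diamond,\qquad x'=c'_0\diamond\cdots c'_n\diamond
\]
with the following properties. The separator $\diamond$ occurs in no $c_i$ or $c_i'$, and $|c_i|=|c'_i|$. The word $c_0$ is the initial configuration padded with blanks, $c_n$ is a halting configuration, and $c'_i$ is the successor of $c_i$ for $i<n$.

In the first wave, the program sends $x$ while pushing $x'$, sends $\$$, and then sends and pushes a guessed word $w^R$. It pops this word while receiving $w$, checking that $w$ has exactly one $\diamond$, at its end. It then receives and pushes a guessed word $t$, and receives $\$$. In the second wave, it pops $t$ while sending $t^R$, and pops $x'$ while receiving $x'^R$.

This is feasible iff $wt\sub x$ and $x'^R\sub w^Rt^R$, the latter being $x'\sub tw$. Since $|x|=|x'|$, these conditions mean $x=wt$ and $x'=tw$. Then $w=c_0\diamond$, and $c'_i=c_{i+1}$ for all $i<n$, so the machine halts. Conversely, a halting computation, with its configurations padded to the same length and $c'_n=c_0$, gives a feasible run.
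\end{proof}

\end{document}
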